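# Who and When: FedAvg on Wide ReLU Networks Is as Hard as Predicting Where a Sample Came From

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging (FedAvg) tries to save communication by taking many local steps. Existing guarantees for wide ReLU networks shrink the step size as local steps are added, and they do not depend on how the data are split. We determine the number of rounds needed to reach small training loss, up to an absolute constant, for every dataset, partition and number of local steps. It is set by how hard it is to predict from an input *who* holds it. When cohorts of clients take turns in a back-and-forth order, exactly one more term appears: how hard it is to predict *when* the input is visited. The bounds hold for two-layer networks of polynomial width, and for sufficiently wide networks of any fixed depth.

As a consequence, overlapping client distributions force a number of rounds linear in the sample size, while identifiable clients need only logarithmically many. Appending a client identifier and a time stamp to each input attains the best possible rate on every dataset. The proofs rest on dimension-free bounds for products and reciprocals in the function space of the ReLU neural tangent kernel.

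## 1 Introduction

In federated learning, $N$ clients train one model on $n$ samples that they do not share. Communication is expensive, so FedAvg [MMR+17] lets each client take $K$ gradient steps before the server averages. Its cost should depend on $K$, on how the data are split, and on the order in which clients are available.

Huang, Li, Song and Yang [HLSY21] analyzed FedAvg on two-layer ReLU networks through the neural tangent kernel (NTK) matrix $H$, with least eigenvalue $\lambda$. They showed that
$$O\Big(\frac{N}{\eta_{\rm global}\eta_{\rm local}K\lambda}\log\frac1\epsilon\Big)$$
rounds suffice, and that the test error is governed by the label complexity $y^\top H^{-1}y$. Their proof requires $\eta_{\rm local}K=O(\lambda/n^2)$. The resulting bound is at least $Nn^2/\lambda^2$, whatever $K$ and the partition are. This leaves the basic question open:

> *On a given dataset, split in a given way, how many rounds does FedAvg need?*

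The answer is the same label complexity, applied to different labels. Let $Z\in\{0,1\}^{n\times N}$ record which client holds each sample. For networks with biases, we prove that the number of rounds is
$$\Theta\Big(\frac{N}{\eta_{\rm global}}\Big(\|Z^\top H^{-1}Z\|+\frac1{\eta_{\rm local}K\lambda}\Big)\log\frac1\epsilon\Big).\tag{1}$$
The second term is the rate of [HLSY21]. The first is a floor that local computation cannot lower.

**Contributions.**

- We prove (1), and its extension to clients that take turns, which includes sequential training. The lower bound holds for every label vector and for the finite-width network itself. The required width does not depend on $K$.
- We show that short tags on the inputs give the best possible rate under arbitrary heterogeneity. For polynomial targets, the tagged network keeps the test error bound of centralized training.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results. Sections 5 and 6 outline the proof, Section 7 gives examples, and Section 8 discusses limitations. Full proofs are in the appendix.

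## 2 Related Work

**Federated learning on wide networks.** Convergence was extended to deep networks in [DKM22, SKZ+23, JL25]. These are upper bounds, proved for local steps small enough to limit client drift. Linear and kernel models are treated in [SXY21, ZVM24, WLS24]. The last of these proves a benefit of local steps when the clients' Hessians are similar. Lower bounds such as [PGZ+24, NDDG26] are worst-case over convex problems.

**Projection methods.** On a linear model, FedAvg is a block Jacobi iteration and sequential training is a block Gauss–Seidel iteration. Expressing their rates as generalized eigenvalues is classical, and Lemma B.3 below is a matrix form of the Xu–Zikatanov identity [XZ02]. Our contribution is to evaluate these eigenvalues for ReLU networks.

The closest work is [VPBA23], which shows that large angles between the clients' subspaces help projection methods. Its bound in terms of $N$ needs all cosines below $1/(N-1)$, whereas here they are at least $2/3$. Angles also govern continual linear regression [EMW+22]. A factor $N^2$ between fixed and random orders is known for specific quadratics [SY21]. Cyclic client participation is studied in [CSJ+23].

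**Kernels and client information.** The spectral and Taylor decay of ReLU kernels is studied in [BB21, CX21]. It is a classical idea that slowly decaying weights make a Hilbert function space an algebra [Shi74, GM24]. Classifiers have long been used to measure distribution shift [BBC+10]. Conditioning a federated model on client information is studied empirically in [Brä26].

## 3 Problem Formulation

**Notations.** Client $c\in[N]$ holds a nonempty set $S_c$. These sets partition $[n]$, and $N\ge2$. The clients form $M$ cohorts of $s=N/M$ clients each. Sample $i$ belongs to client $c(i)$ and to cohort $g(i)$.

We write $\circ$ for the entrywise product, $p[\Sigma]$ for a function $p$ applied entrywise, and $\|\cdot\|$ for the Euclidean or operator norm. The constant $C$ may change from line to line. Constants are absolute, except that for deep networks they depend on the depth.

### 3.1 Preliminaries

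With $\phi(z)=\max\{z,0\}$ and $\phi'(z)=\mathbf 1_{z\ge0}$, the network is
$$f(u,x)=u_0+\frac1{\sqrt m}\sum_{r=1}^m a_r\phi(u_r^\top x).$$
Initially $u_0=0$ and $u_r\sim\mathcal N(0,\sigma^2I)$ with $\sigma\le1$. The $a_r$ are fixed uniform signs. Client $c$ has loss $\frac12\sum_{i\in S_c}(f(u,x_i)-y_i)^2$.

**Algorithm 1 (round $t$, with cohort $g$).**

1. Each client $c$ in cohort $g$ sets $w_{0,c}=u(t)$.
2. It takes $K$ gradient steps of size $\eta_{\rm local}$ on its own loss and reaches $w_{K,c}$.
3. The server sets $u(t+1)=u(t)+\frac{\eta_{\rm global}}s\sum_c(w_{K,c}-u(t))$.

A *cyclic epoch* visits cohorts $1,\dots,M$. A *back-and-forth epoch* visits $1,\dots,M,M,\dots,1$. For $M=1$ both are ordinary FedAvg. For $s=1$ they are sequential training.

**Assumption 3.1.** The inputs are $x_i=(\bar x_i,1)/\sqrt2$ for distinct unit vectors $\bar x_i\in\mathbb R^d$, and $|y_i|\le1$. The step sizes satisfy $0<\eta_{\rm local}\le1/(2\max_c|S_c|)$ and $0<\eta_{\rm global}\le1$.

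This is the model of [HLSY21] with hidden and output biases. We abbreviate $\eta=\eta_{\rm local}$, $\tau=\eta K$ and $\theta=\eta_{\rm global}/s$.

### 3.2 NTK Analysis

Let $G_{ij}=x_i^\top x_j$ and $\kappa_0(t)=1-\arccos(t)/\pi$. The NTK matrix is
$$H=\mathbf 1\mathbf 1^\top+\tfrac12B,\qquad B=G\circ\kappa_0[G].$$
Put $\lambda=\lambda_{\min}(H)$ and $\kappa=2n/\lambda$. Then $H_{ii}=3/2$, $H_{ij}\ge1$, $\|H\|\le2n$ and $0<\lambda\le1/2$. Positivity follows from Lemma B.1, since $G^{\circ q}\to I$.

For $\Psi\succeq0$ define
$$\Gamma(\Psi)=\min\{\gamma:\Psi\preceq\gamma H\}.$$
Thus $\Gamma(VV^\top)=\|V^\top H^{-1}V\|$ is the complexity of [ADH+19a] for vector-valued labels $V$.

**Definition 3.2.** The weight of cohort $g$ is $\rho_g=\theta\sum_{c\text{ in cohort }g}\min\{1,\tau|S_c|\}\le1$. Let
$$Z_{ic}=\mathbf 1_{c(i)=c},\qquad Y_{ig}=\sqrt{\rho_g}\,\mathbf 1_{g(i)>g}.$$
Set $\Gamma_{\rm who}=\Gamma(ZZ^\top)$, $\Gamma_{\rm when}=\Gamma(YY^\top)$ and
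$$T_*=\frac s{\eta_{\rm global}}\Big(\Gamma_{\rm who}+\frac1{\eta_{\rm local}K\lambda}\Big)+\Gamma_{\rm when}.$$

We also need the linearized dynamics. Let $D=ZZ^\top\circ H$ be the client-block diagonal of $H$, and put
$$P=\eta\sum_{k<K}(I-\eta D)^k,\qquad R=\theta P.$$
Let $R_g$ keep only the blocks of $R$ that belong to cohort $g$. Write $r(t)_i=y_i-f(u(t),x_i)$ and $z(t)=H^{-1/2}r(t)$.

A linearized round multiplies $z$ by $I-A_g$, where $A_g=H^{1/2}R_gH^{1/2}$. Define
$$Q=(I-A_M)\cdots(I-A_1),\qquad\mu=1-\|Q\|^2.$$
A cyclic epoch acts by $Q$, and a back-and-forth epoch by $Q^\top Q$.

## 4 Our Results

Let $\mathcal L_E$ be the total training loss after $E$ epochs.

**Theorem 4.1 (Round complexity).** Fix any data, partition, cohorts, $K$ and step sizes satisfying Assumption 3.1. Let $\delta\in(0,1)$ and $m\ge(n/(\lambda\delta\sigma))^C$. With probability at least $1-\delta$, the following hold for all $E\ge0$.

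(a) For either schedule, $\mathcal L_E\le\kappa\,e^{-E/(CT_*)}\mathcal L_0$.

(b) For the back-and-forth schedule with $\sigma=1$, $\mathcal L_E\ge(\lambda\delta/n)^Ce^{-CE/T_*}\mathcal L_0$.

In the setting of (b), reducing the loss by a factor $\epsilon\le(\lambda\delta/n)^{2C}$ therefore takes $\Theta(T_*\log(1/\epsilon))$ epochs. For $M=1$ we have $Y=0$, which gives (1). Local steps then give a linear speedup until $K\approx1/(\eta\lambda\Gamma_{\rm who})$, and only a constant factor afterwards.

For $L$ hidden layers of width $m$, set $x^0=x$ and
$$h^l=W^lx^{l-1},\qquad x^l=\sqrt{2/m}\,\phi(h^l),\qquad f=u_0+(2L+2)^{-1/2}W^{L+1}x^L.$$
All $W^l$ have standard Gaussian initial entries and are trained. Let $\kappa_1(t)=1/\pi+\int_0^t\kappa_0$, $\Sigma^0=G$ and $\Sigma^{l+1}=\kappa_1[\Sigma^l]$. The NTK is again $H=\mathbf 1\mathbf 1^\top+B/2$, now with
$$B=\frac1{L+1}\sum_{l=0}^L\Sigma^l\circ\kappa_0[\Sigma^l]\circ\cdots\circ\kappa_0[\Sigma^{L-1}].\tag{2}$$
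The term $l=L$ is $\Sigma^L$.

**Theorem 4.2 (Any depth).** Both conclusions of Theorem 4.1 hold for this network, with $C=C(L)$, once $m$ exceeds a threshold depending only on the inputs, $L$ and $\delta$.

The remaining results concern two-layer networks. The next one removes the step-size restriction from the generalization bound of [HLSY21].

**Theorem 4.3 (Generalization).** Let the samples be i.i.d. from $\mathcal D$, and split in any way that is independent of the initialization. Suppose that, with probability at least $1-\delta/2$, the setting of Section 3 holds with $\lambda\ge\lambda_0$. Take $\sigma^2=\lambda_0\delta/(16n)$ and $m\ge(n/(\lambda_0\delta))^C$. Let $\ell$ be $[0,1]$-valued and 1-Lipschitz in its first argument, with $\ell(y,y)=0$.

With probability at least $1-\delta$, after any $E\ge CT_*\log(n/(\lambda_0\delta))$ epochs of either schedule,
$$\mathbb E_{\mathcal D}\,\ell(f(u,x),y)\le C\sqrt{\frac{y^\top H^{-1}y+\log(n/(\lambda_0\delta))}n}.$$

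Theorem 4.1 suggests making "who" and "when" easy to predict. Let $t_g\in\{\pm M^{-1/2}\}^M$ have positive $j$-th entry exactly when $g>j$. For $\gamma\in(0,1/2]$, *tagging* replaces $\bar x_i$ by the unit vector
$$\big(\sqrt{1-\gamma}\,\bar x_i,\ \sqrt{\gamma/2}\,e_{c(i)},\ \sqrt{\gamma/2}\,t_{g(i)}\big).$$
Each client uses its own tag at test time too.

**Theorem 4.4 (Tags give the best possible rate).** Let $\eta_{\rm global}=1$ and $\tau\ge1/\lambda$, where $H$ and $\lambda$ refer to the inputs actually used.

(a) Every dataset, tagged or not, has $MT_*\ge(N+M^2)/C$.

(b) Every tagged dataset has $MT_*\le C(N+M^2)/\gamma$.

(c) Suppose $y_i=\sum_j\alpha_j(\beta_j^\top\bar x_i)^{q_j}$ with $\|\beta_j\|\le1$ and $q_j\le p$. Tagging with $\gamma=1/(2p)$ gives $\sqrt{y^\top H^{-1}y}\le Cp\sum_j|\alpha_j|$.

For example, take the labels of (c), with i.i.d. pairs $(\bar x_i,c(i))$ and arbitrarily different client distributions. Under the hypotheses of Theorem 4.3, tagged FedAvg reaches test error $\tilde O((1+p\sum_j|\alpha_j|)/\sqrt n)$ in $\tilde O(Np)$ rounds. This matches the bound of [ADH+19a] for centralized training on all $n$ samples.

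## 5 Techniques Overview

The rate of linearized FedAvg depends on $\Gamma(D)$, a maximum over all $n$ directions. Our theorem says that the $N$ client indicators determine it.

This is false for general models. Take the linear kernel $H=\mathbf 1\mathbf 1^\top+G/2$. Give client $c\in\{1,2\}$ the two inputs $\bar x=(e_c,\pm p_c)/\sqrt2$, with non-parallel unit vectors $p_1,p_2$. Then $\Gamma_{\rm who}\le8$, but the vector $(1,-1,-1,1)$ shows that $\Gamma(D)\ge2/\|p_1-p_2\|^2$.

ReLU kernels have heavy-tailed Taylor coefficients. This yields two inequalities whose constants are free of $n$ and $d$:
$$H\circ H\preceq CH,\qquad\mathbf 1\mathbf 1^\top\preceq C\,(H\pi\pi^\top H)\circ H\quad\text{for every probability vector }\pi.\tag{3}$$
The first says that a product of two simple functions is simple. The second says that one may divide by an average of kernel functions.

## 6 Proof Sketch

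A matrix identity gives $1/\mu\asymp\Gamma(R^{-1})+\Gamma(\Xi)$, where
$$\Xi=\sum_g\chi_g\chi_g^\top\circ(HR_gH)$$
and $\chi_g$ indicates the samples with $g(i)>g$.

The first term is of order $\theta^{-1}(\Gamma(D)+1/(\tau\lambda))$. Since $D=ZZ^\top\circ H$, the product inequality gives $\Gamma(D)\asymp\Gamma_{\rm who}$. In the second term, the product inequality bounds the effect of the factor $HR_gH$, and the reciprocal inequality cancels it. Hence $\Gamma(\Xi)\asymp\Gamma_{\rm when}$.

At finite width, each epoch deviates from the linear one by a small multiple of $\mu\|z\|$. This holds uniformly in $K$, because local residuals decay geometrically. For the lower bound, random initialization excites the slowest mode whatever the labels are. An invariant cone then keeps that mode present for all time.

## 7 Examples

Proofs are in Appendix D.

**Proposition 7.1 (One class per client).** If $N=2$, with $y=1$ on $S_1$ and $y=-1$ on $S_2$, then $\Gamma_{\rm who}\asymp y^\top H^{-1}y$.

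In this case one number governs both communication and the generalization bound.

**Proposition 7.2 (Overlap is costly).** Predict each $c(i)$ as the largest coordinate of the kernel interpolant of rows $1,\dots,i-1$ of $Z$, evaluated at $x_i$. Then $3N\Gamma_{\rm who}$ is at least the number of mistakes.

In particular, suppose the pairs $(x_i,c(i))$ are i.i.d. and the Bayes error of predicting $c$ from $x$ is $\beta$. Then $N\Gamma_{\rm who}\ge\beta n/6$ with probability at least $1-e^{-\beta n/8}$.

**Proposition 7.3 (Approximate identification suffices).** Suppose $\Gamma(VV^\top)\le b$ with $b\ge1$, and $\max_{i,c}|V_{ic}-Z_{ic}|\le\alpha\le1$. Then for every integer $q\ge1$,
$$\sqrt{\Gamma_{\rm who}}\le(Cb)^q+(8\alpha)^qn/\sqrt\lambda.$$

**Corollary 7.4 (Gaussian clusters).** Fix $a\ge1$, and let $d$ be large, $n\le d^a$ and $N\le d^{1/3}$. Client $c$ holds $n/N$ normalized draws from $\mathcal N(e_c,I/d)$. Take the largest step sizes allowed. With probability $1-O(1/d)-e^{-\Omega(n)}$ the following hold, with constants depending on $a$.

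| Training | Rounds per constant-factor decrease, $MT_*$ |
|---|---|
| FedAvg, $K=1$ | $\Omega(n)$ |
| FedAvg, $\tau\ge1/\lambda$ | $\Theta(N)$ |
| FedAvg after reassigning samples uniformly at random, any $K$ | $\Omega(n)$ |
| Sequential, back and forth, $\tau\ge1/\lambda$ | $\Theta(N^3)$ |

## 8 Discussion

The linear rate of FedAvg on wide ReLU networks is fixed by two supervised problems that do not involve the labels. The results have four limitations.

- The lower bound concerns inverse-polynomially small loss. It is compatible with identically distributed clients making faster progress in the first rounds.
- For the cyclic schedule with $M\ge2$ we prove only the upper bound. It is tight for the worst-case contraction of one linearized epoch, but the spectral radius of $Q$ may be smaller than its norm.
- The analysis is for the squared loss in the kernel regime. The width exponent is not optimized and exceeds the quartic one of [HLSY21].
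- Biases matter. Without them, orthonormal inputs give $H=I/2$, and (1) fails.

## Appendix

**Roadmap.** Appendix A lists tools. Appendix B proves Theorems 4.1 and 4.2. Appendix C proves Theorems 4.3 and 4.4. Appendix D proves the examples.

## A Tools

We use the Hoeffding, Chernoff and Berry–Esseen inequalities. We also use the Schur product theorem without comment: if $0\preceq\Psi\preceq\Psi'$ and $\Phi\succeq0$, then $0\preceq\Psi\circ\Phi\preceq\Psi'\circ\Phi$.

The arcsine series gives
$$\kappa_0(t)=\frac12+\frac1\pi\sum_{j\ge0}\binom{2j}j\frac{t^{2j+1}}{4^j(2j+1)}.$$
So $\kappa_0$ and $\kappa_1$ have nonnegative coefficients that sum to one. The coefficient of $t^q$ is $\asymp q^{-3/2}$ in $\kappa_0$ for odd $q$, and $\asymp q^{-5/2}$ in $\kappa_1$ for even $q\ge2$. Also $\kappa_1(t)\ge t$ and $1-\kappa_0(t)\le\sqrt{1-t}$.

## B Convergence

This appendix treats both architectures, with $L=1$ for the two-layer network.

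### B.1 Products and Reciprocals

**Lemma B.1.** For $q\ge1$, $B^{\circ q}\preceq Cq^CH$ and $G^{\circ q}\preceq Cq^{3/2}H$.

*Proof.* Let $w(t)=\sum_{j\ge0}(j+1)^{-3/2}t^j$ and $\mathcal P=\{1,\kappa_0,t\kappa_0,\kappa_1\}$. Each member of $\mathcal P$ is a probability generating function, bounded coefficientwise by $Cw$.

The $j$-th coefficient of a product of $q$ members is the probability that $q$ independent variables sum to $j$. On that event one variable is at least $j/q$. Take a union bound over which one, and condition on the others. This standard heavy-tail argument bounds the product coefficientwise by $Cq^{5/2}w$.

Every $\Sigma=\Sigma^l$ satisfies $\Sigma\succeq\mathbf 1\mathbf 1^\top/\pi$. Hence $\Sigma^{\circ2j}\preceq\pi\Sigma^{\circ(2j+1)}$, and so $w[\Sigma]\preceq C\kappa_0[\Sigma]$.

Let $\Phi=\kappa_0[\Sigma^0]\circ\cdots\circ\kappa_0[\Sigma^{L-1}]$. Since $G\succeq\mathbf 1\mathbf 1^\top/2$, we have $\Phi\preceq2G\circ\Phi\preceq CH$.

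The matrix $B$ is a convex combination of matrices $p_0[\Sigma^0]\circ\cdots\circ p_{L-1}[\Sigma^{L-1}]$ with $p_l\in\mathcal P$. Expanding the power gives $B^{\circ q}\preceq(Cq^{5/2})^L\Phi$.

Finally, $G^{\circ q}\preceq(q+1)^{3/2}w[G]$, and $\kappa_0[G]\preceq2^L\Phi$ because each $\kappa_0[\Sigma^l]\succeq\mathbf 1\mathbf 1^\top/2$. ∎

**Lemma B.2.** Both inequalities in (3) hold.

*Proof.* The first follows from $H\circ H=\mathbf 1\mathbf 1^\top+B+B^{\circ2}/4$ and Lemma B.1.

For the second, let $v=B\pi$ and $h=H\pi=\mathbf 1+v/2$. Cauchy–Schwarz gives $vv^\top\preceq(\pi^\top B\pi)B\preceq B$. Therefore $\|H^{-1/2}v^{\circ q}\|^2\le\Gamma(B^{\circ q})\le Cq^C$. Also $\|H^{-1/2}\mathbf 1\|\le1$.

The entrywise reciprocal of $h$ is $h'=\sum_{q\ge0}(-1/2)^qv^{\circ q}$. Summing the bounds gives $\|H^{-1/2}h'\|\le C$, that is, $h'h'^\top\preceq CH$. Hence
$$\mathbf 1\mathbf 1^\top=hh^\top\circ h'h'^\top\preceq C\,hh^\top\circ H.\qquad∎$$

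### B.2 The Linearized Rate

An eigenvalue $x$ of $D$ lies in $[\lambda,1/\eta]$. The corresponding eigenvalue of $P$ is $(1-(1-\eta x)^K)/x$. Since $\max\{0,1-\tau x\}\le(1-\eta x)^K\le1/(1+\tau x)$,
$$D\preceq P^{-1},\qquad\tau^{-1}I\preceq P^{-1},\qquad P^{-1}\preceq D+\tau^{-1}I.\tag{4}$$
Let $P_c,D_c$ be the blocks of client $c$. Then $\|D_c\|\le2|S_c|$, so
$$\|A_g\|\le\theta\sum_{c\text{ in cohort }g}\|P_cD_c\|\le\min\{1,2\rho_g\}.\tag{5}$$

**Lemma B.3.** $\mu>0$ and $1/\mu\asymp\Gamma(R^{-1})+\Gamma(\Xi)$.

*Proof.* Write $H=H_=+H_>+H_>^\top$. Here $H_=$ keeps the entries with $g(i)=g(j)$, and $H_>$ keeps those with $g(i)>g(j)$. By (5), $H_=\preceq R^{-1}$. Also $\Xi=H_>RH_>^\top$.

Starting from residual $r$, linearized round $g$ subtracts $H\alpha_g$, where $\alpha_g=R_g(r-H\sum_{g'<g}\alpha_{g'})$. So $\alpha=\sum_g\alpha_g$ solves $X\alpha=r$, with $X=R^{-1}+H_>$. Thus $Q=I-H^{1/2}X^{-1}H^{1/2}$, and
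$$I-Q^\top Q=H^{1/2}X^{-\top}(2R^{-1}-H_=)X^{-1}H^{1/2}.$$
The middle factor lies between $R^{-1}$ and $2R^{-1}$. Inverting gives $1/\mu\asymp\Gamma(XRX^\top)$.

Next,
$$XRX^\top=(R^{-1}-H_=)+H+\Xi\succeq\Xi.$$
From $XR^{1/2}=R^{-1/2}+H_>R^{1/2}$ we also get
$$XRX^\top\preceq2R^{-1}+2\Xi,\qquad R^{-1}\preceq2XRX^\top+2\Xi\preceq4XRX^\top.$$
These three inequalities prove the claim. ∎

**Lemma B.4.** $1/\mu\asymp T_*$ and $\mu\le35/36$.

*Proof.* *The "who" term.* By (4), $\Gamma(R^{-1})\asymp\theta^{-1}(\Gamma(D)+1/(\tau\lambda))$. Using $H\succeq\mathbf 1\mathbf 1^\top$ and (3),
$$ZZ^\top\preceq D=ZZ^\top\circ H\preceq\Gamma_{\rm who}\,H\circ H\preceq C\Gamma_{\rm who}H.$$
So $\Gamma(D)\asymp\Gamma_{\rm who}$.

*The "when" term.* By (5), $HR_gH\preceq2\rho_gH$. Hence $\Xi\preceq2YY^\top\circ H\preceq C\Gamma_{\rm when}H$.

For the converse, put $b_c=\min\{1,\tau|S_c|\}$. Let the probability vector $\pi_g$ spread mass $\theta b_c/\rho_g$ uniformly over $S_c$, for each client $c$ in cohort $g$. By (4),
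$$\pi_g^\top R^{-1}\pi_g\le\frac1\theta\sum_c\Big(\frac{\theta b_c}{\rho_g}\Big)^2\Big(\frac32+\frac1{\tau|S_c|}\Big)\le\frac3{\rho_g}.$$
Therefore $\rho_g\pi_g\pi_g^\top\preceq3R_g$. The second inequality in (3) now gives $\rho_g\mathbf 1\mathbf 1^\top\preceq C(HR_gH)\circ H$. Multiply entrywise by $\chi_g\chi_g^\top$ and sum over $g$:
$$YY^\top\preceq C\,\Xi\circ H\preceq C\,\Gamma(\Xi)\,H\circ H\preceq C\,\Gamma(\Xi)H.$$
So $\Gamma(\Xi)\asymp\Gamma_{\rm when}$, and Lemma B.3 gives $1/\mu\asymp T_*$.

*The bound on $\mu$.* Let $r$ be the indicator of a client in cohort $M$, and let $z=H^{-1/2}r$. Then $Qz=(I-A_M)z$. Also $z^\top A_Mz\le r^\top D^{-1}r\le1$, because $D\succeq rr^\top$.

Take $v=e_i-\frac23e_j$ with $r_i=1$ and $r_j=0$. Then $v^\top Hv\le5/6$, so $\|z\|^2\ge(r^\top v)^2/(v^\top Hv)\ge6/5$. Thus $\|Q\|\ge1/6$. ∎

Put $\bar\tau=\min\{\tau,1/\lambda\}$. The crude bounds $\Gamma_{\rm who}\le n/\lambda$ and $\Gamma_{\rm when}\le n^2/\lambda$ give $\theta\bar\tau T_*\le\kappa^2$. Hence
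$$\theta\bar\tau\le C\kappa^2\mu.\tag{6}$$

### B.3 Local Steps at Finite Width

The next definition abstracts the asymmetric Gram matrix lemma of [HLSY21].

**Definition B.5.** The network is *$(\Lambda,\zeta)$-stable* if there is a norm $\|\cdot\|_*$ on the parameters such that, for all $u,w$ in the ball $\mathcal B=\{u:\|u-u(0)\|_*\le\Lambda\}$ and all $i,j$,
$$\|\nabla f(u,x_i)\|_*\le2,\qquad|\langle\nabla f(u,x_i),\nabla f(w,x_j)\rangle-H_{ij}|\le\zeta/n.$$

Along a segment in parameter space, every preactivation is absolutely continuous, and its derivative vanishes almost everywhere on its zero set. So the chain rule holds almost everywhere, and
$$f(u',x_i)-f(u,x_i)=\int_0^1\langle\nabla f(u+v(u'-u),x_i),\,u'-u\rangle\,dv.\tag{7}$$
Call $J$ a *gradient matrix* if each column $i$ equals $\nabla f(w,x_i)$ for some $w\in\mathcal B$, which may depend on $i$.

**Lemma B.6 (One round).** Suppose the network is $(\Lambda,\zeta)$-stable with $\zeta\le\lambda/2$, and that
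$$\|u(t)-u(0)\|_*+4\sqrt n\,\bar\tau\|r(t)\|\le\Lambda.$$
Then $u(t+1)-u(t)=\sum_kJ_k\alpha_k$ for gradient matrices $J_k$, with $\sum_k\|\alpha_k\|\le2\theta\bar\tau\|r(t)\|$. Moreover, if $g$ is the active cohort,
$$\|z(t+1)-(I-A_g)z(t)\|\le C\kappa^4\zeta\mu\|z(t)\|.$$

*Proof.* Let $r^{(k)}_i=y_i-f(w_{k,c(i)},x_i)$ on the cohort's samples, and zero elsewhere. Suppose the local iterates up to step $k<K$ lie in $\mathcal B$. By (7), for $j<k$,
$$r^{(j+1)}=(I-\eta D-\eta\mathcal E_j)r^{(j)},\qquad\|\mathcal E_j\|\le\zeta.$$
So $\|r^{(j)}\|\le(1-\eta\lambda/2)^j\|r(t)\|$ for $j\le k$, and $\eta\sum_{j\le k}\|r^{(j)}\|\le2\bar\tau\|r(t)\|$. It follows that $\|w_{k+1,c}-u(t)\|_*\le4\sqrt n\,\bar\tau\|r(t)\|$.

By induction all local iterates lie in $\mathcal B$, and by convexity so does $u(t+1)$. The first claim holds with $\alpha_k=\theta\eta r^{(k)}$.

Unrolling the recursion, and using $\|\eta\sum_{j<k}(I-\eta D)^j\|\le\bar\tau$ for $k\le K$, gives
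$$\Big\|\sum_k\alpha_k-R_gr(t)\Big\|\le2\theta\bar\tau^2\zeta\|r(t)\|.$$
Applying (7) to the server step gives
$$\Big\|r(t+1)-r(t)+H\sum_k\alpha_k\Big\|\le2\theta\bar\tau\zeta\|r(t)\|.$$
Together these show $\|r(t+1)-(I-HR_g)r(t)\|\le4\theta\bar\tau\kappa\zeta\|r(t)\|$. Passing from $r$ to $z$ costs a factor $\sqrt\kappa$. Now apply (6). ∎

**Lemma B.7 (All rounds).** Let $\varepsilon\le1/4$. Suppose the network is $(\Lambda,\zeta)$-stable with $\Lambda\ge Cn^2\kappa^3\|r(0)\|$ and $\zeta\le\varepsilon/(Cn\kappa^4)$. Let $z_E$ be the value of $z$ after $E$ epochs, and let $F=Q$ or $F=Q^\top Q$ according to the schedule. Then
$$\|z_{E+1}-Fz_E\|\le\varepsilon\mu\|z_E\|,\qquad\|z_E\|\le(1-\mu/4)^E\|z_0\|.$$
All iterates lie in $\mathcal B$, and the norms $\|\alpha_k\|$ over all rounds sum to at most $\Lambda$.

*Proof.* We show by induction that Lemma B.6 applies in every round. As long as it does, the error in a round is at most $\varepsilon\mu\|z(t)\|/(4M)$.

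An epoch has at most $2M$ rounds, and $\|I-A_g\|\le1$. So $\|z\|$ at most doubles within an epoch, and the error over the epoch is at most $\varepsilon\mu\|z_E\|$. Since $\|F\|\le1-\mu/2$, the stated decay follows.

During the epoch that starts at $z_E$ we therefore have $\|r(t)\|\le2\sqrt\kappa(1-\mu/4)^E\|r(0)\|$. By (6), the norms $\|\alpha_k\|$ so far sum to at most
$$32M\sqrt\kappa\,\theta\bar\tau\|r(0)\|/\mu\le Cn\kappa^3\|r(0)\|.$$
The distance $\|u(t)-u(0)\|_*$ is at most $2\sqrt n$ times this sum. So the hypothesis of Lemma B.6 holds in the next round. ∎

**Lemma B.8 (The slow mode persists).** In Lemma B.7, let $F=Q^\top Q$, with top unit eigenvector $v$. Suppose $|v^\top z_0|\ge\omega\|z_0\|$ for some $\omega\in(0,1]$, and $\varepsilon\le\omega/(288n)$. Then $\|z_E\|\ge\omega e^{-C\mu E}\|z_0\|$ for all $E$.

*Proof.* The top eigenvalue of $F\succeq0$ is $1-\mu$. Let $\Delta=\mu/(72n)$. Among the $n$ consecutive half-open intervals of length $\Delta$ below $1-\mu$, some interval $[x-\Delta,x)$ contains no eigenvalue. Since $\mu\le35/36$, we have $x-\Delta\ge1-73\mu/72\ge e^{-C\mu}$.

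Let $a_E$ and $b_E$ be the norms of the components of $z_E$ with eigenvalues above and below this gap. Then $a_0\ge\omega\|z_0\|\ge\omega b_0$.

Suppose $a_E\ge\omega b_E$. Then $\|z_E\|\le2a_E/\omega$, so the error in the next epoch is at most $\Delta a_E/2$. Therefore
$$a_{E+1}\ge(x-\Delta/2)a_E\ge(x-\Delta)\,\omega b_E+\Delta a_E/2\ge\omega b_{E+1}.$$
By induction, $a_E\ge e^{-C\mu E}a_0$. ∎

### B.4 Random Initialization

We first bound $\Sigma^L$ from below. For $i\ne j$, the facts in Appendix A give
$$2\lambda\le1-B_{ij}\le(L+1)\sqrt{1-G_{ij}}.$$
Thus $0\le G_{ij}\le1-(\lambda/L)^2$. By diagonal dominance, $G^{\circ q}\succeq I/2$ for some even $q\le C\lambda^{-2}\log n$. Since $\Sigma^L\succeq2^{1-L}\kappa_1[G]$,
$$\lambda_{\min}(\Sigma^L)\ge(\lambda/n)^C.\tag{8}$$

**Proof of Theorem 4.1.** We have $\mathbb E\|r(0)\|^2\le2n$. So $\|r(0)\|^2\le6n/\delta$ with probability at least $1-\delta/3$.

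*Stability.* Use the norm $\|u\|_*=\max\{|u_0|,\sqrt m\max_{r\ge1}\|u_r\|\}$, in which every gradient has norm at most one. Within $\mathcal B$, neuron $r$ can change its activation on $x_i$ only if $|u_r(0)^\top x_i|\le\Lambda/\sqrt m$. This has probability at most $\Lambda/(\sigma\sqrt m)$.

Apply Hoeffding's inequality to the fraction of such neurons, and to each entry of the initial Gram matrix. With probability at least $1-\delta/3$, the network is $(\Lambda,\zeta)$-stable with
$$\zeta=\frac{2n\Lambda}{\sigma\sqrt m}+3n\sqrt{\frac{\log(9n^2/\delta)}{2m}}.$$
So polynomial width meets the hypotheses of Lemma B.7 for any inverse-polynomial $\varepsilon$. Part (a) follows from Lemmas B.4 and B.7, since $\lambda\|z\|^2\le\|r\|^2\le2n\|z\|^2$.

*The slow mode.* Let $\sigma=1$, let $v$ be as in Lemma B.8, and put $b=H^{-1/2}v/\|H^{-1/2}v\|$. This vector does not depend on the initialization.

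The quantity $b^\top(y-r(0))$ is $m^{-1/2}$ times a sum of the $m$ i.i.d. centered variables $a_r\sum_ib_i\phi(u_r(0)^\top x_i)$. Their variance is $\nu=b^\top\Sigma^1b/2$, which is at least $(\lambda/n)^C$ by (8). Their third absolute moment is at most $2n^{3/2}$. By Berry–Esseen,
$$\Pr\big[|b^\top r(0)|\le\delta\sqrt\nu/4\big]\le\delta/4+C(n/\nu)^{3/2}m^{-1/2}\le\delta/3.$$
Now $|v^\top z_0|\ge|b^\top r(0)|/\sqrt{2n}$ and $\|z_0\|^2\le6n/(\lambda\delta)$. So Lemma B.8 applies with $\omega=(\lambda\delta/n)^C$. With Lemma B.4, this proves (b). ∎

### B.5 Deep Networks

**Proof of Theorem 4.2.** We use two standard limits at initialization, both in probability as $m\to\infty$. The Gram matrix of the gradients tends to $H$ [ADH+19b, Theorem 3.1]. The Gram matrix of the vectors $x_i^l$ tends to $\Sigma^l$, by the law of large numbers applied layer by layer.

Again $\mathbb E\|r(0)\|^2\le2n$. Given the hidden layers, the initial outputs are Gaussian, with covariance tending to $\Sigma^L/(2L+2)$. So (8) gives the same anti-concentration as before, uniformly in $b$.

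It remains to prove stability in the Euclidean norm, for fixed $\Lambda$ and $\zeta$. It suffices to show that gradients move by $o(1)$ uniformly over $\mathcal B$. Fix an input. Put $q^{L+1}=1$ and
$$p^l=(W^{l+1})^\top q^{l+1},\qquad q^l=\sqrt{2/m}\;\phi'(h^l)\circ p^l.$$
The gradient with respect to $W^l$ is a constant multiple of $q^l(x^{l-1})^\top$.

*At initialization.* With probability tending to one, $\|W^l\|\le3\sqrt m$ and $\|x^l\|\in[1/2,2]$. Hence $\|q^l\|=O(1)$. Given $x^{l-1}$, the entries of $h^l$ are i.i.d. Gaussian. So $\|h^l\|_\infty=O(\sqrt{\log m})$, and only $O(m^{2/3})$ entries lie within $m^{-1/3}$ of zero.

We also have $\|p^l\|_\infty=O(\sqrt{\log m})$. For $l=L$ this is immediate. For $l<L$, the vector $q^{l+1}$ depends on $W^{l+1}$ only through $W^{l+1}x^l$. So the component of $p^l$ orthogonal to $x^l$ is conditionally Gaussian, with covariance at most $\|q^{l+1}\|^2I$. The other component is $x^l\langle h^{l+1},q^{l+1}\rangle/\|x^l\|^2$, whose entries are $O(\sqrt{\log m})$.

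*Inside the ball.* Perturb the weights by at most $\Lambda$, and write $\Delta$ for the resulting changes. Forward induction gives $\|\Delta h^l\|=O(1)$ and $\|\Delta x^l\|=O(m^{-1/2})$. Thus only $O(m^{2/3})$ activations change in each layer. It follows that
$$\|\Delta q^l\|=O\big(\|\Delta q^{l+1}\|+m^{-1/6}\sqrt{\log m}\big).$$
Backward induction shows that all gradients move by $o(1)$.

The required $\Lambda$ and $\zeta$ depend only on $n,\lambda,\delta$ and $L$. Lemmas B.4, B.7 and B.8 finish the proof. ∎

## C Generalization

We follow [ADH+19a] and use two results from that paper.

- *Lemma 5.4.* Fix $R_0>0$. With probability at least $1-\delta$ over the initialization, the following holds for all $B_0$. The networks with $u_0=0$, $\max_r\|u_r-u_r(0)\|\le R_0$ and $\|u-u(0)\|\le B_0$ have empirical Rademacher complexity at most
$$\frac{B_0}{\sqrt{2n}}\Big(1+\Big(\frac{2\log(2/\delta)}m\Big)^{1/4}\Big)+\frac{2R_0^2\sqrt m}\sigma+R_0\sqrt{2\log(2/\delta)}.$$
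- *Theorem B.1.* For a fixed class and a loss as in Theorem 4.3, with probability at least $1-\delta$, every generalization gap is at most twice the empirical Rademacher complexity plus $3\sqrt{\log(2/\delta)/(2n)}$.

**Proof of Theorem 4.3.** Give each event below failure probability at most $\delta/16$, and choose $\Lambda,\zeta$ using $\lambda_0$ in place of $\lambda$.

By Markov's inequality, the initial outputs have squared norm at most $\lambda_0$. Thus $\|z_0\|\le\sqrt{y^\top H^{-1}y}+1$. By Theorem 4.1(a), the final residual satisfies $\|r(t)\|\le1$. So the empirical $\ell$-loss is at most $n^{-1/2}$.

Let $\alpha$ be the sum of all coefficient vectors $\alpha_k$ used so far. Lemma B.7, stability and (7) give
$$\|u(t)-u(0)\|^2\le\alpha^\top H\alpha+\zeta\Lambda^2,\qquad\|r(0)-r(t)-H\alpha\|\le\zeta\Lambda.$$
For sufficiently large polynomial $m$, it follows that
$$\|u(t)-u(0)\|\le2\|z_0\|+1\le2\sqrt{y^\top H^{-1}y}+3.$$

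Apply the two cited results with $R_0=\Lambda/\sqrt m$. Allowing an output bias $|u_0|\le B_0$ adds at most $B_0/\sqrt n$ to the Rademacher complexity, which is then $O(B_0/\sqrt n)$ for $B_0\ge1$. A union bound over the integers $B_0\le2\sqrt{n/\lambda_0}+4$ finishes the proof. ∎

**Proof of Theorem 4.4.** Here $\rho_g=1$ for all $g$.

(a) Diagonal entries give $\Gamma(\Psi)\ge\frac23\max_i\Psi_{ii}$. So $\Gamma_{\rm who}\ge2/3$ and $\Gamma_{\rm when}\ge2(M-1)/3$.

(b) Let $U$ have rows $t_{g(i)}$. Let $\bar G$ and $\tilde G$ be the Gram matrices of the $\bar x_i$ before and after tagging. Then
$$\tilde G=(1-\gamma)\bar G+\tfrac\gamma2(ZZ^\top+UU^\top),\qquad G=\tfrac12(\tilde G+\mathbf 1\mathbf 1^\top),\qquad H\succeq G/4.$$
So $\Gamma_{\rm who}$ and $\Gamma(UU^\top)$ are at most $16/\gamma$. Since $Y_{ig}=(\sqrt M\,U_{ig}+1)/2$, we get $\Gamma_{\rm when}\le CM/\gamma$.

(c) Constant terms have complexity at most one. For $1\le q\le p$, let $v_i=(\beta^\top\bar x_i)^q$ with $\|\beta\|\le1$. Then
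$$vv^\top\preceq\bar G^{\circ q}\preceq2\tilde G^{\circ q}\preceq4\sqrt q\,G^{\circ2q}\preceq Cq^2H.$$
The second step uses $(1-\gamma)^q\ge1/2$. The third keeps the middle term of the binomial expansion of $G^{\circ2q}$. The last is Lemma B.1. Hence $\|H^{-1/2}v\|\le Cq$, and the triangle inequality completes the proof. ∎

## D Proofs of the Examples

**Proof of Proposition 7.1.** We have $ZZ^\top=(yy^\top+\mathbf 1\mathbf 1^\top)/2$, while $\Gamma(\mathbf 1\mathbf 1^\top)\le1$ and $\Gamma(yy^\top)\ge2/3$. ∎

**Proof of Proposition 7.2.** Let $\hat Z_i$ be the interpolant's prediction of row $Z_i$. Cholesky factorization gives
$$N\Gamma_{\rm who}\ge\operatorname{tr}(Z^\top H^{-1}Z)=\sum_i\|Z_i-\hat Z_i\|^2/s_i,$$
where $s_i\le3/2$ is the $i$-th pivot. A mistake forces $\|Z_i-\hat Z_i\|^2\ge1/2$.

In the i.i.d. case, each prediction is wrong with probability at least $\beta$ given the past. The number of mistakes then dominates a binomial variable, and Chernoff's bound applies. ∎

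**Proof of Proposition 7.3.** Let
$$\psi(z)=\sum_{j=q}^{2q-1}\binom{2q-1}jz^j(1-z)^{2q-1-j}.$$
Then $\psi(z)+\psi(1-z)=1$, and $|\psi(z)|\le(8\alpha)^q$ for $|z|\le\alpha$. Hence $\|H^{-1/2}(\psi[V]-Z)\|\le(8\alpha)^qn/\sqrt\lambda$.

By (3), $V^{\circ j}(V^{\circ j})^\top\preceq(VV^\top)^{\circ j}\preceq(Cb)^jH$. The coefficients of $\psi$ have absolute sum at most $9^q$. So $\|H^{-1/2}\psi[V]\|\le(Cb)^q$. ∎

**Proof of Corollary 7.4.** By Gaussian concentration, with probability $1-O(1/d)$ the following hold up to an error $\alpha=O(\sqrt{\log d/d})$:

- $V_{ic}:=\sqrt2\,e_c^\top\bar x_i$ equals $Z_{ic}$.
- For $i\ne j$, $\bar x_i^\top\bar x_j$ equals $1/2$ within a client and $0$ across clients.

Thus $G_{ij}\le0.8$ off the diagonal, and $G^{\circ q}\succeq I/2$ for some $q=O(\log d)$. Lemma B.1 gives $1/\lambda=O(\log^{3/2}d)$. Also $VV^\top\preceq4G\preceq16H$. Proposition 7.3 with $q=\lceil3a\rceil$ gives $\Gamma_{\rm who}=\Theta(1)$. The first two rows now follow from Definition 3.2.

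After random reassignment, each prediction in Proposition 7.2 is wrong with conditional probability $1-1/N$. This gives the third row.

For the last row, $Y$ is $Z$ times an $N\times N$ matrix of zeros and ones. So $\Gamma_{\rm when}\le N^2\Gamma_{\rm who}$.

For the matching lower bound, pick one sample per client. Let $v$ equal $c-(N+1)/2$ on the sample of client $c$, and zero elsewhere. On these samples, $H$ equals $b_1\mathbf 1\mathbf 1^\top+b_2I$ with $b_2\le1/2$, up to an error of norm $O(N\alpha)=o(1)$. Since $\mathbf 1^\top v=0$, we get $v^\top Hv\le\|v\|^2$.

Also $(Y\mathbf 1)_i=c(i)-1$, so $\|Y^\top v\|^2\ge(v^\top Y\mathbf 1)^2/N=\|v\|^4/N$. Therefore $\Gamma_{\rm when}\ge\|v\|^2/N=(N^2-1)/12$. ∎

## References

- [ADH+19a] S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML 2019.
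- [ADH+19b] S. Arora et al. On exact computation with an infinitely wide neural net. NeurIPS 2019.
- [BB21] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR 2021.
- [BBC+10] S. Ben-David et al. A theory of learning from different domains. Machine Learning, 2010.
- [Brä26] R. Brännvall. Client-conditional federated learning via local training data statistics. arXiv:2603.11307.
- [CSJ+23] Y. J. Cho et al. On the convergence of federated averaging with cyclic client participation. ICML 2023.
- [CX21] L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR 2021.
- [DKM22] Y. Deng, M. M. Kamani, M. Mahdavi. Local SGD optimizes overparameterized neural networks in polynomial time. AISTATS 2022.
- [EMW+22] I. Evron et al. How catastrophic can catastrophic forgetting be in linear regression? COLT 2022.
- [GM24] D. Giannakis, M. Montgomery. An algebra structure for reproducing kernel Hilbert spaces. arXiv:2401.01295.
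- [HLSY21] B. Huang, X. Li, Z. Song, X. Yang. FL-NTK: A neural tangent kernel-based framework for federated learning convergence analysis. ICML 2021; arXiv:2105.05001.
- [JL25] L. Jian, D. Liu. Widening the network mitigates the impact of data heterogeneity on FedAvg. ICML 2025.
- [MMR+17] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS 2017.
- [NDDG26] K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354.
- [PGZ+24] K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. COLT 2024.
- [Shi74] A. Shields. Weighted shift operators and analytic function theory. In Topics in Operator Theory, AMS, 1974.
- [SKZ+23] B. Song et al. FedAvg converges to zero training loss linearly for overparameterized multi-layer neural networks. ICML 2023.
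- [SXY21] L. Su, J. Xu, P. Yang. A non-parametric view of FedAvg and FedProx: beyond stationary points. arXiv:2106.15216.
- [SY21] R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Mathematical Programming, 2021.
- [VPBA23] B. Velasevic, R. Parasnis, C. Brinton, N. Azizan. Distributed linear solvers and data heterogeneity. arXiv:2304.10640.
- [WLS24] T. Wu, Z. Li, Y. Sun. The effectiveness of local updates for decentralized learning under data heterogeneity. arXiv:2403.15654.
- [XZ02] J. Xu, L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. J. Amer. Math. Soc., 2002.
- [ZVM24] H. Zhu, H. Vardhan, A. Mazumdar. Effectiveness of distributed gradient descent with local steps for overparameterized models. arXiv:2412.07971.
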